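\documentclass[a4paper]{article}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{times}

\title{The optimal tradeoff between time and size in PAC learning of polyhedra in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\def\BlackBox{\hspace*{\fill}\vrule width 4pt height 4pt depth 0pt}
\newcommand{\inprod}[2]{\langle #1,#2 \rangle}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{{\bf 1}}
\newcommand{\Cut}{\mathrm{Cut}}

\begin{document}

\maketitle

\begin{abstract}
We study the problem of learning an intersection of $t$ halfspaces with margin $\gamma$ in a Hilbert space, when the classifier must be a polyhedron but may use more than $t$ halfspaces. The known dimension-free algorithms take time exponential in $\gamma^{-2}.$ For every $a\in[0,1],$ we construct a classifier with about $t^{O(\gamma^{-a})}$ halfspaces in time about $t^{O(\gamma^{a-2})}.$ Our main result is that, under the randomized exponential time hypothesis, these powers of $\gamma$ are optimal for every $a,$ among learners whose time and size are polynomial in the inverse error. In particular, the best time for learning by polyhedra of any size is exponential in $\gamma^{-1\pm o(1)},$ whereas $\gamma^{-1/2}$ is known to suffice for unrestricted classifiers.
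\end{abstract}

\section{Introduction}

Suppose that two classes in a Hilbert space are separated with margin $\gamma$ by a polyhedron defined by $t$ halfspaces. We would like to find a separating polyhedron quickly, and we would like its description to be short. Finding one with $t$ halfspaces is NP-hard, so the algorithms of Gottlieb et al.\ \cite{GKKN} and Chubanov \cite{Chu} have variants that use additional halfspaces. This removes the exponential dependence on $t,$ but the running time stays exponential in $\gamma^{-2}.$

We ask how much time can be saved by using additional halfspaces. The answer is that, up to factors of lower order in $\gamma^{-1}$ and powers of $\log t,$ the best possible tradeoff is
\[
\log(\mbox{running time})\cdot\log(\mbox{number of halfspaces}) \approx \gamma^{-2}.
\]

{\bf Our results and related work.} For $c\ge0,$ let $\Psi(c)$ stand for any bound of the form
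\[
\exp\left(\gamma^{-c}\log^{O(1)}(t/\gamma)\right).
\]
Consider PAC learners that run in time $\Psi(c)$ and return a polyhedron with at most $\Psi(a)$ halfspaces. Both bounds may be multiplied by a polynomial in the dimension $d$ and the inverse error $\varepsilon^{-1}.$ We prove in Theorem \ref{thm:pac} that, under the randomized exponential time hypothesis (rETH), such a learner exists {\em if and only if}
\[
c\ge 1 \quad\mbox{and}\quad a+c\ge 2.
\]
For a sample of size $m,$ the bounds compare as follows:
\begin{itemize}
\item \cite{GKKN}:
\begin{itemize}
\item Algorithm: $O(t\log m)$ halfspaces in time $m^{O(\gamma^{-2}\log(\gamma^{-1}))}.$
\item Lower bound: time nearly exponential in $t\gamma^{-2},$ for finding $O(t)$ halfspaces.
\end{itemize}
\item \cite{Chu}:
\begin{itemize}
\item Algorithm: $(t/\gamma)^{O(\gamma^{-2})}$ halfspaces in time $m\,(t/\gamma)^{O(\gamma^{-2})}.$
\end{itemize}
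\item Ours:
\begin{itemize}
\item Algorithm: $\gamma^{-2}t^{O(\gamma^{-a})}\log m$ halfspaces in time $t^{O(\gamma^{a-2})}m^{O(1)},$ for any $a\in[0,1].$
\item Lower bound: if $a<1$ and $c<2-a,$ then time $\Psi(c)(dm)^{O(1)}$ does not suffice even for finding $\Psi(a)\,m^{0.99}$ halfspaces. Note that $m$ halfspaces can always be found in polynomial time.
\end{itemize}
\end{itemize}

Without a restriction on the classifier, the problem is easier. Klivans and Servedio \cite{KS} learn it in time $\Psi(1/2)(d/\varepsilon)^{O(1)}$ by polynomial threshold functions; see \cite{GK} for a kernel method with time $t^{O(1/\gamma)}.$ Our result therefore separates polyhedral classifiers from unrestricted ones, however many halfspaces are allowed. It cannot follow from representation-independent lower bounds such as \cite{Tie}, since these also apply to the algorithm of \cite{KS}. The representation-dependent results of \cite{ABFKP,KhS} rule out polynomial time, for instance for learning two halfspaces by a constant number of them, but do not determine the dependence on the margin. Patel and Vempala \cite{PV} construct polyhedral classifiers in time exponential in $\sqrt{d\log(1/\gamma)\log(t/\varepsilon)},$ which depends on the dimension.

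Our algorithm uses Gaussian caps to select points that lie mostly on one side of an unknown hyperplane. Such caps are used in \cite{APS,Lu}, and a related argument appears in \cite{Lov}. In particular, Lu \cite{Lu} trades the size of a cap against the probability of finding it, for two halfspaces in finite dimension and a classifier that is a majority vote. We turn a cap into a halfspace containing {\em all} positives by separating its centroid from them.

The main contribution is the lower bound. A tight bound requires a reduction of almost linear size in which the number of halfspaces needed is superpolynomial in the number of positive examples. The key step is Lemma \ref{lem:local}. It shows that polynomially long lists of candidate partial assignments to a formula that is far from satisfiable can be refuted by inspecting only polylogarithmically many of the lists. Its proof uses the low-degree extension \cite{BFLS} and the idea, from list decoding of tensor codes \cite{GGR}, of guessing the values on a small random grid. Lists of partial assignments are also the subject of \cite{BK}. Our negative examples are modeled on the sparse random sets used for set disjointness in \cite{BFS}.

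\section{Preliminaries}

{\bf Margins and polyhedra.} A $t$-polyhedron in a Hilbert space $\mathcal{H}$ is an intersection of $t$ halfspaces $\{x:\inprod{h_i}{x}\le\beta_i\},$ where $\|h_i\|=1.$ Let $X$ be a labeled set with positives $X^+$ and negatives $X^-.$ The polyhedron is {\em consistent} with $X$ if it contains $X^+$ and misses $X^-.$ It {\em $\gamma$-separates} $X$ if
\[
\max_i\,(\inprod{h_i}{x}-\beta_i)\le-\gamma \ \mbox{ on } X^+,\qquad
\max_i\,(\inprod{h_i}{x}-\beta_i)\ge\gamma \ \mbox{ on } X^-.
\]
Our algorithm needs only this condition. Our hard instances satisfy the stronger one that every point is at distance at least $\gamma$ from each of the $t$ hyperplanes. Hence the results hold for both notions of margin. Throughout, $t\ge2$ and $\gamma\le1/2$ are known to the algorithms.

{\bf Machine-learning framework.} All instances lie in the unit ball. A {\em polyhedral learner} receives independent labeled examples from a distribution whose support is $\gamma$-separated by a $t$-polyhedron. It returns a list of halfspaces whose intersection, with probability at least $1-\delta,$ has error at most $\varepsilon.$ The {\em size} of the output is the number of these halfspaces. Unless specified, $\delta=1/3.$

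{\bf Model of computation.} Our algorithm accesses the data through inner products. It also uses arithmetic operations, square roots and normal random variables. For rational points of $\mathbb{R}^d$ it can be run on a randomized Turing machine with polynomial overhead; see the appendix. The lower bounds concern this latter case.

{\bf Complexity assumption.} The rETH states that, for some $\xi>0,$ no bounded-error randomized algorithm decides 3SAT with $n$ variables in time $2^{\xi n}.$ We use it through the following standard consequence of the sparsification lemma \cite{IPZ}, the PCP theorem with proof length $n\log^{O(1)}n$ \cite{Din}, and the linear-size reduction to bounded occurrence \cite{PY}.

\begin{lemma}\label{lem:gap}
There are constants $\eta>0$ and $\Delta\in\mathbb{N}$ with the following property. Consider 3-CNF formulas with $n$ variables and $O(n)$ clauses in which each variable occurs in at most a fraction $\Delta/n$ of the clauses. Call such a formula {\em far} if every assignment violates at least a fraction $\eta$ of its clauses. Under rETH, for no $\xi>0$ can a randomized algorithm distinguish satisfiable formulas from far ones in time $\exp(O(n^{1-\xi})).$
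\end{lemma}

\section{Linear separation of a centroid}

In this section and the next, both $X^+$ and $X^-$ are nonempty, the other cases being trivial. A set $Y$ of negatives need not be linearly separable from $X^+.$ If its centroid is, then Algorithm \ref{alg:cut}, a perceptron with a margin, finds a substantial part of $Y$ that is separable.

\begin{algorithm}[ht]
\caption{\bf Centroid cut}\label{alg:cut}
\begin{algorithmic}
\STATE{{\bf Input:} $X^+,$ a nonempty set $Y\subseteq X^-,$ and $\gamma.$}
\STATE{{\bf Output:} A set $\Cut(Y)\subseteq Y.$}
\STATE{$\bar x:=|Y|^{-1}\sum_{x\in Y}x$ and $w:={\bf 0}.$}
\WHILE{some $p\in X^+$ has $\inprod{w}{\bar x-p}<2$}
\STATE{If $\lfloor 8\gamma^{-2}\rfloor$ updates have been made, return $\emptyset.$}
\STATE{$w:=w+\bar x-p.$}
\ENDWHILE
\STATE{Return $\{x\in Y:\inprod{w}{x-\bar x}>-1/2\}.$}
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:cut} Algorithm \ref{alg:cut} has the following properties:
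\begin{itemize}
\item[(a)] If $\Cut(Y)\ne\emptyset,$ then some halfspace $(\gamma/16)$-separates $X^+\cup\Cut(Y).$
\item[(b)] If a unit vector $h$ satisfies $\inprod{h}{\bar x-p}\ge\gamma$ for all $p\in X^+,$ then $|\Cut(Y)|\ge\gamma|Y|/33.$
\end{itemize}
\end{lemma}
{\bf Proof.} (a) An update increases $\|w\|^2$ by $2\inprod{w}{\bar x-p}+\|\bar x-p\|^2\le8.$ Thus $\|w\|\le 8/\gamma$ at all times. When the loop ends, the function $\inprod{w}{x-\bar x}+1$ is at most $-1$ on $X^+$ and greater than $1/2$ on $\Cut(Y).$

(b) After $j$ updates, $j\gamma\le\inprod{h}{w}\le\sqrt{8j}.$ Hence the loop would make at most $8\gamma^{-2}$ updates even without the limit, and the last line is reached. The function $\inprod{w}{x-\bar x}$ has mean zero on $Y$ and is at most $16/\gamma.$ For $f=|\Cut(Y)|/|Y|$ this gives $0\le 16f/\gamma-(1-f)/2,$ so $f\ge\gamma/33.$ \BlackBox

\section{Polyhedral separation in Hilbert spaces}

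We now need a large set of negatives whose centroid is far from the positives. Let $Q(y)$ be the probability that a standard normal variable exceeds $y.$ For $a\in[0,1],$ put
\[
\sigma^2=2\ln(2t)\,\gamma^{-a},\qquad \lambda^2=2\ln(2t)\,\gamma^{a-2},\qquad \kappa=\gamma Q(\sigma)/4.
\]
Then $\sigma\lambda\gamma=2\ln(2t),$ $\lambda\gamma\le\sigma\le\lambda,$ and $\kappa^{-1}=\gamma^{-1}t^{O(\gamma^{-a})}.$

A {\em Gaussian ordering} of a set $U\subseteq X^-$ lists its points by decreasing value of $G_x.$ Here $(G_x)_{x\in U}$ is a centered Gaussian vector with unit variances and with covariances $\inprod{x}{x'}$ for $x\ne x'.$ This vector can be sampled from the inner products in time $O(|U|^3).$

\begin{lemma}\label{lem:cap}
Let $X$ be $\gamma$-separated by a $t$-polyhedron and let $\emptyset\ne U\subseteq X^-.$ With probability at least $\kappa^2e^{-\lambda^2},$ a Gaussian ordering of $U$ has an initial segment $Y$ with $|\Cut(Y)|\ge\gamma\kappa|U|/33.$
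\end{lemma}
{\bf Proof.} One of the $t$ halfspaces gives a function $s(x)=\inprod{h}{x}-\beta,$ $\|h\|=1,$ which is at most $-\gamma$ on $X^+$ and at least $\gamma$ on at least $|U|/t$ points of $U.$ Since both classes are nonempty, $|\beta|\le1$ and $|s(x)|\le2.$

Write $G_x=\inprod{g}{x}+\sqrt{1-\|x\|^2}\,g_x,$ where $g$ is a standard Gaussian vector in the span of $U\cup\{h\}$ and the $g_x$ are independent standard normal variables. Define
\[
Y=\{x\in U: G_x\ge\lambda\beta+\sigma\},\qquad Z=\frac1{|U|}\sum_{x\in Y}s(x).
\]
If $Z\ge2\kappa,$ then $|Y|\ge\kappa|U|$ and $s$ is positive at the centroid of $Y.$ In this case Lemma \ref{lem:cut}(b) gives the required bound. It remains to estimate $\Pr[Z\ge2\kappa].$

Let $\Pr'$ and $\mathbb{E}'$ refer to the experiment in which the mean of $g$ is moved to $\lambda h.$ Then $\Pr'[x\in Y]=Q(\sigma-\lambda s(x)).$ A change of variable in the Gaussian integral shows that
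\[
Q(y+u)\le e^{-yu-u^2/2}Q(y)\qquad (u\ge0).
\]
Taking $u=\lambda\gamma\le\sigma$ and $y=\sigma-u,$ we get $Q(\sigma-\lambda\gamma)\ge e^{\sigma\lambda\gamma/2}Q(\sigma)=2tQ(\sigma).$ For $s<0,$ the same inequality gives
\[
|s|\,Q(\sigma+\lambda|s|)\le|s|e^{-\sigma\lambda|s|}Q(\sigma)\le \frac{Q(\sigma)}{\sigma\lambda}\le\gamma Q(\sigma).
\]
Thus the points with $s(x)\ge\gamma$ contribute at least $2\gamma Q(\sigma)$ to $\mathbb{E}'Z,$ and those with $s(x)<0$ contribute at least $-\gamma Q(\sigma).$ Hence $\mathbb{E}'Z\ge4\kappa.$ As $Z\le2,$ it follows that $\Pr'[Z\ge2\kappa]\ge\kappa.$

The density of $\Pr'$ with respect to $\Pr$ is $\exp(\lambda\inprod{g}{h}-\lambda^2/2),$ whose second moment is $e^{\lambda^2}.$ By the Cauchy--Schwarz inequality, $\Pr[Z\ge2\kappa]\ge\kappa^2e^{-\lambda^2}.$ \BlackBox

\begin{algorithm}[ht]
\caption{\bf Separation by Gaussian orderings}\label{alg:main}
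\begin{algorithmic}
\STATE{{\bf Input:} A sample $X$ of size $m,$ and $t,\gamma,a,\delta.$}
\STATE{{\bf Output:} A polyhedron consistent with $X.$}
\STATE{$U:=X^-$ and $F:=\mathcal{H}.$}
\WHILE{$U\ne\emptyset$}
\STATE{Draw $\lceil\kappa^{-2}e^{\lambda^2}\ln(m/\delta)\rceil$ independent Gaussian orderings of $U.$}
\STATE{Let $Y^*$ be a largest set $\Cut(Y),$ over all their nonempty initial segments $Y.$}
\STATE{Use the perceptron algorithm to find a halfspace $H$ consistent with $X^+\cup Y^*.$}
\STATE{$F:=F\cap H$ and $U:=U\setminus Y^*.$}
\ENDWHILE
\STATE{Return $F.$}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $a\in[0,1]$ and let $X$ be $\gamma$-separated by a $t$-polyhedron. Algorithm \ref{alg:main} returns a consistent polyhedron in time $t^{O(\gamma^{a-2})}m^{O(1)}\log(\delta^{-1}).$ With probability at least $1-\delta,$ its size is at most $\gamma^{-2}t^{O(\gamma^{-a})}\log m.$
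\end{theorem}
{\bf Proof.} Lemma \ref{lem:cut}(b) applies to every segment of length one. Hence $Y^*\ne\emptyset,$ and there are at most $m$ iterations. By Lemma \ref{lem:cut}(a), the perceptron algorithm, applied to the vectors $(x,1),$ makes $O(\gamma^{-2})$ updates. The time bound follows because $\kappa^{-1},$ $e^{\lambda^2}$ and $\gamma^{-1}$ are all $t^{O(\gamma^{a-2})}.$

By Lemma \ref{lem:cap}, each iteration removes at least a fraction $\gamma\kappa/33$ of $U,$ except with probability $\delta/m.$ If all iterations do so, their number is $O(\gamma^{-1}\kappa^{-1}\log m).$ \BlackBox

\section{Hardness of polyhedral separation}

Let $\Phi$ be a formula as in Lemma \ref{lem:gap}, with $n$ sufficiently large. We will encode an assignment by a $0/1$ vector $w$ with about $n$ ones among about $nq$ coordinates, where $q$ is a parameter. A negative example will be a sparse random $0/1$ vector, which $w$ cuts off when their supports are disjoint. The positive examples will be linear inequalities satisfied by the encodings of all satisfying assignments. If $\Phi$ is far, these inequalities force $w$ to be spread over many coordinates, and then it cuts off a fraction of the negatives that is exponentially small in $q.$ The margin will be about $1/\sqrt{nq},$ which is the source of the tradeoff.

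Fix an integer $r\ge2.$ In this section, implicit constants may depend on $r,$ and $\tilde O$ hides powers of $\log n.$

Let $b$ be the least power of two with $(b/2)^r\ge n,$ so that $b^r\le4^rn.$ Let $\F$ be the field with $b$ elements and $\F_0$ a subset of size $b/2.$ We identify the variables of $\Phi$ with distinct points of $\F_0^r,$ and read a nonzero field element as the value ``true''. Let $\mathcal{L}$ be the set of the $rb^{r-1}$ axis-parallel lines in $\F^r.$ Each line is identified with $\F$ through its free coordinate.

Let $\mathcal{C}$ be the set of functions $\F\to\F$ given by polynomials of degree less than $b/2.$ We call them {\em codewords}. Two distinct codewords agree on less than half of $\F.$ By interpolation, every assignment extends to a function on $\F^r$ whose restriction to each line is a codeword.

\begin{definition}
A {\em local solution} on a set $V\subseteq\mathcal{L}$ is a function $z:\bigcup V\to\F$ such that $z|_\ell\in\mathcal{C}$ for all $\ell\in V,$ and $z$ satisfies every clause whose variables all lie in $\bigcup V.$
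\end{definition}

We use the parameters
\[
s=\lceil4\log_2n\rceil,\quad M=\left\lceil\frac{s^r\ln b+2}{\eta}\right\rceil,\quad v=3Mrs^{r-1},\quad \theta=\frac{1}{4^r\Delta v}.
\]
Note that $v$ and $\theta^{-1}$ are $\tilde O(1).$

\begin{lemma}\label{lem:local}
Let $\Phi$ be far and let $\mathcal{D}\subseteq\mathcal{L}$ satisfy $|\mathcal{D}|\le\theta|\mathcal{L}|.$ For each line $\ell\notin\mathcal{D},$ let $Z_\ell$ be a set of at most $n$ codewords. Then there is a set $V\subseteq\mathcal{L}\setminus\mathcal{D}$ with $|V|\le v$ such that every local solution $z$ on $V$ has $z|_\ell\notin Z_\ell$ for some $\ell\in V.$
\end{lemma}
{\bf Proof.} Put $Z_\ell=\emptyset$ for $\ell\in\mathcal{D}.$ Draw sequences $S_1,\ldots,S_r,$ each consisting of $s$ uniform elements of $\F,$ and draw $M$ uniform clauses, all independently. For a point $u\in\F^r,$ its {\em lines of level $i$} are
\[
\{(u_1,\ldots,u_{i-1})\}\times\F\times\{(y_{i+1},\ldots,y_r)\},\qquad y_j\in S_j.
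\]
Let $V$ consist of the lines of all levels of all variables of the drawn clauses. Then $|V|\le v.$ We consider three events.

{\em (i) For each line $\ell$ of each direction $i,$ distinct members of $Z_\ell$ differ on $S_i.$} A given pair agrees on $S_i$ with probability at most $2^{-s}\le n^{-4}.$ Hence (i) fails with probability at most $|\mathcal{L}|n^{-2}=o(1).$

To state the second event, let $\Gamma_i=\F^i\times S_{i+1}\times\cdots\times S_r.$ Given any $f_0:\Gamma_0\to\F,$ define functions $f_i:\Gamma_i\to\F$ successively as follows. The set $\Gamma_i$ is a disjoint union of lines of direction $i.$ Such a line $\ell$ meets $\Gamma_{i-1}$ in the points whose $i$th coordinate is in $S_i.$ If exactly one member of $Z_\ell$ agrees with $f_{i-1}$ at these points, let $f_i|_\ell$ be this member. Otherwise let $f_i|_\ell=0.$ We call $f_r:\F^r\to\F$ a {\em decoded function}.

{\em (ii) Every decoded function violates a drawn clause.} Given $S_1,\ldots,S_r,$ there are at most $b^{s^r}$ decoded functions, and they do not depend on the drawn clauses. Since $\Phi$ is far, (ii) fails with probability at most $b^{s^r}e^{-\eta M}\le e^{-2}.$

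{\em (iii) $V\cap\mathcal{D}=\emptyset.$} Fix a line $\ell$ of direction $i.$ At most $b^{r-i+1}$ variables share its first $i-1$ coordinates. One of them occurs in a drawn clause with probability at most $Mb^{r-i+1}\Delta/n.$ Independently, the last $r-i$ coordinates of $\ell$ belong to the respective $S_j$ with probability at most $(s/b)^{r-i}.$ Thus $\Pr[\ell\in V]\le Ms^{r-1}b\Delta/n,$ and (iii) fails with probability at most
\[
\theta rb^{r-1}\cdot Ms^{r-1}b\Delta/n\le\theta\,4^r\Delta v/3=1/3.
\]

So there is an outcome for which all three events hold. Suppose that a local solution $z$ on the corresponding $V$ has $z|_\ell\in Z_\ell$ for all $\ell\in V.$ The lines of level $1$ cover $\Gamma_0,$ so we can take $f_0=z|_{\Gamma_0}.$ Let $u$ be a variable of a drawn clause. We show by induction on $i\ge1$ that $f_i=z$ on every line $\ell$ of level $i$ of $u.$

Each point of $\ell\cap\Gamma_{i-1}$ lies in $\Gamma_0$ if $i=1,$ and on a line of level $i-1$ of $u$ if $i>1.$ Hence $z|_\ell$ is a member of $Z_\ell$ that agrees with $f_{i-1}$ on $\ell\cap\Gamma_{i-1}.$ By (i) it is the only one, so $f_i|_\ell=z|_\ell.$

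The line of level $r$ contains $u,$ so $f_r(u)=z(u).$ Since $z$ satisfies all drawn clauses, so does $f_r.$ This contradicts (ii). \BlackBox

Next we encode codewords by sparse sets, in such a way that any set of density at most $1/2$ determines a short list. Let $q\ge4$ be a power of four and $\mu\ge1$ a power of two such that
\[
k:=\mu q\le b^{r-1}.
\]
Put $B=\lceil16\ln(q|\mathcal{C}|)\rceil=O(b\log b).$ Choose a uniformly random map $E:\mathcal{C}\to\Z_q^B.$ For a codeword $\phi$ and a {\em shift} $\rho\in\Z_q,$ let
\[
T(\phi,\rho)=\{(j,E_j(\phi)+\rho):j\in[B]\}\subseteq[B]\times\Z_q.
\]
For $A\subseteq[B]\times\Z_q,$ let $Z(A)$ be the set of codewords $\phi$ such that $|T(\phi,\rho)\cap A|\ge3B/4$ for some $\rho.$ The next lemma is the usual list-recovery property of a random code.

\begin{lemma}\label{lem:code}
With probability $1-o(1),$ every $A$ with $|A|\le qB/2$ has $|Z(A)|\le n.$
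\end{lemma}
{\bf Proof.} Fix $A.$ For given $\phi$ and $\rho,$ the number $|T(\phi,\rho)\cap A|$ is a sum of $B$ independent indicators and has mean at most $B/2.$ By Hoeffding's inequality, $\Pr[\phi\in Z(A)]\le qe^{-B/8}.$ These events are independent for different $\phi.$ So the probability that $|Z(A)|\ge16q$ for some $A$ is at most
\[
2^{qB}\left(|\mathcal{C}|qe^{-B/8}\right)^{16q}\le(2/e)^{qB}.
\]
Finally, $16q\le16b^{r-1}\le n$ for large $n.$ \BlackBox

{\bf The instance.} The coordinates of our space are the elements of $\mathcal{L}\times[B]\times\Z_q.$ Its dimension is $d=qR,$ where $R=|\mathcal{L}|B=\tilde O(n).$ We write $\one_I$ for the indicator vector of a set $I$ of coordinates, and $w(I)=\inprod{w}{\one_I}.$ For a local solution $z$ on $V$ and shifts $\rho\in\Z_q^V,$ let
\[
T(z,\rho)=\bigcup_{\ell\in V}\{\ell\}\times T(z|_\ell,\rho_\ell).
\]

\begin{definition}
A set $J$ of coordinates is {\em unavoidable} if there is $V\subseteq\mathcal{L}$ with $|V|\le v$ such that $J\subseteq V\times[B]\times\Z_q$ and $|J\cap T(z,\rho)|\ge B/4$ for every local solution $z$ on $V$ and every $\rho\in\Z_q^V.$
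\end{definition}

Let $\tau=\theta/(64v),$ and let $p_0$ be the vector with all coordinates equal to $1/R.$ The set $P$ of positives consists of the points
\begin{align}
&\tau p_0+2\mu\one_I, && |I|\le q, \label{eq:first}\\
&\tau\left(16B^{-1}\one_J-3p_0\right), && J \mbox{ unavoidable.}\label{eq:second}
\end{align}
Split $\mathcal{L}$ into $k$ groups of equal size, which is possible since $k$ divides $b^{r-1}.$ This also splits the coordinates into $k$ equal groups. The set $N$ of negatives consists of all $\one_I$ such that $I$ has exactly one coordinate in each group.

All these points have norm at most $3\mu\sqrt q,$ because $\|p_0\|\le\sqrt q,$ $|J|\le vqB$ and $k=\mu q.$ The instance is obtained by dividing them by the integer $3\mu\sqrt q.$ Its parameters are
\[
t=4^\mu k\lceil\log_2d\rceil,\qquad \gamma=\frac{\tau}{6\mu\lceil\sqrt d\,\rceil},\qquad\mbox{so that}\quad \gamma^{-1}=\tilde O(\mu\sqrt{nq}).
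\]

\begin{theorem}\label{thm:reduction}
The set $P$ can be listed in time $\exp(\tilde O(qb)),$ and a uniform point of $N$ can be drawn in polynomial time. Moreover:
\begin{itemize}
\item[(a)] If $\Phi$ is satisfiable, then the instance is $\gamma$-separated by a $t$-polyhedron, and all its points are at distance at least $\gamma$ from each of the $t$ hyperplanes.
\item[(b)] If $\Phi$ is far, then with probability $1-o(1)$ over $E,$ every halfspace containing $P$ excludes at most a fraction $e^{-\theta k/16}$ of $N.$
\end{itemize}
\end{theorem}
{\bf Proof.} There are at most $(d+1)^q$ points (\ref{eq:first}), and at most $(|\mathcal{L}|+1)^v2^{vqB}$ pairs $(V,J).$ Each pair can be checked by going through at most $b^{vb}q^v$ choices of $(z,\rho).$ This proves the time bound. Below we work with the points before scaling.

(a) Extend a satisfying assignment to a local solution $z$ on all of $\mathcal{L}.$ For $\rho\in\Z_q^{\mathcal{L}},$ let $w=\one_{T(z,\rho)}$ and consider the halfspace $\inprod{w}{x}\ge\tau/2.$ The vector $w$ has $R$ ones, so $\inprod{w}{p_0}=1.$ Since $z$ restricts to a local solution on every $V,$ we have $w(J)\ge B/4$ for each unavoidable $J.$ Therefore $\inprod{w}{p}\ge\tau$ for all $p\in P.$ On $N,$ the values $\inprod{w}{x}$ are integers. So every point is at distance at least $\tau/(2\sqrt R)$ from the hyperplane, and this is at least $\gamma$ after scaling.

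The $k$ nonzero coordinates of a point $x\in N$ belong to distinct lines. For uniform $\rho,$ we therefore have
\[
\Pr[\inprod{w}{x}=0]=(1-1/q)^k\ge4^{-\mu}.
\]
Take $t$ independent choices of $\rho.$ The expected number of points of $N$ lying in all $t$ halfspaces is at most $d^k\exp(-4^{-\mu}t)<1.$ Some choice gives the required polyhedron.

(b) Assume the conclusion of Lemma \ref{lem:code}. Let the halfspace $\inprod{w}{x}\ge\beta$ contain $P$ and exclude at least one point of $N.$ Here $w$ is an arbitrary real vector.

We first normalize it. Put $W=\inprod{w}{p_0}$ and $D=\tau W-\beta.$ The points (\ref{eq:first}) give $2\mu\,w(I)\ge-D$ whenever $|I|\le q.$ Taking $I=\emptyset$ shows that $D\ge0.$ Splitting a set into $\mu$ parts shows that $w(I)\ge-D/2$ whenever $|I|\le k.$ Since a point of $N$ is excluded, $\beta>-D/2,$ and so $\tau W>D/2\ge0.$ We may thus scale $(w,\beta)$ so that $W=1.$ Then $D<2\tau$ and
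\begin{equation}\label{eq:normal}
-\tau<\beta\le\tau,\qquad w(I)\ge-\tau\ \mbox{ whenever } |I|\le k.
\end{equation}
The points (\ref{eq:second}) now give $16w(J)/B-3>-1,$ that is,
\begin{equation}\label{eq:unavoidable}
w(J)>B/8\quad\mbox{for every unavoidable } J.
\end{equation}

Call a coordinate {\em large} if the value of $w$ there is at least $1/(8vq).$ Let $A_\ell\subseteq[B]\times\Z_q$ be the set of large coordinates of the line $\ell,$ and let $\mathcal{D}=\{\ell:|A_\ell|>qB/2\}.$ We claim that $|\mathcal{D}|>\theta|\mathcal{L}|.$

Suppose not, and apply Lemma \ref{lem:local} with $Z_\ell=Z(A_\ell).$ Let $J$ consist of the coordinates of the lines in the resulting $V$ that are not large. Every local solution $z$ on $V$ has a line $\ell\in V$ with $z|_\ell\notin Z(A_\ell).$ Whatever the shift, more than $B/4$ elements of $T(z|_\ell,\rho_\ell)$ then lie outside $A_\ell.$ Hence $J$ is unavoidable. But $w(J)\le vqB/(8vq)=B/8,$ contrary to (\ref{eq:unavoidable}). This proves the claim.

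Consequently, at least a fraction $\theta/2$ of all coordinates are large. For a uniform $x\in N,$ the number of large coordinates in its support is a sum of $k$ independent indicators and has mean at least $\theta k/2.$ By the Chernoff bound, it is at least $\theta k/4$ except with probability $e^{-\theta k/16}.$ In that case, applying (\ref{eq:normal}) to the rest of the support, we get
\[
\inprod{w}{x}\ge\frac{\theta k}{32vq}-\tau=(2\mu-1)\tau\ge\beta,
\]
so $x$ is not excluded. \BlackBox

It remains to choose the parameters.

\begin{lemma}\label{lem:parameters}
Let $0<a<1\le c$ and $a+c<2,$ and put $\alpha=a/c.$ Let $q=\Theta(n^\alpha)$ and $1\le\mu\le b^2.$ Given bounds $\Psi(a)$ and $\Psi(c),$ there are constants $r$ and $\xi>0$ such that, for large $n,$
\[
k\le b^{r-1},\qquad \Psi(a)\le\exp(n^{\alpha-\xi}),\qquad \Psi(c)\le\exp(n^{1-\xi}),
\]
and both $e^k$ and the time for listing $P$ are at most $\exp(n^{1-\xi}).$ If $\mu=b^2,$ then also $n^\alpha+\log|P|=o(\theta k).$
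\end{lemma}
{\bf Proof.} We have $b=\Theta(n^{1/r}),$ so
\[
\gamma^{-1}\le n^{(1+\alpha)/2+2/r+o(1)},\qquad \log(t/\gamma)\le n^{2/r+o(1)}.
\]
Let $C$ bound the powers of the logarithm in $\Psi(a)$ and $\Psi(c).$ Then
\[
\log\Psi(c)\le n^{(a+c)/2+2(c+C)/r+o(1)},\qquad
\log\Psi(a)\le n^{\alpha(a+c)/2+2(a+C)/r+o(1)}.
\]
Both $k$ and $qb$ are $O(n^{\alpha+2/r}).$ Since $(a+c)/2<1$ and $\alpha<1,$ the stated inequalities hold for large $r$ and small $\xi.$ For $\mu=b^2,$ we have $\theta k=\theta qb^2,$ while $\log|P|=\tilde O(qb).$ \BlackBox

\begin{theorem}\label{thm:lower}
Assume rETH. Let $0\le a<1,$ $0\le c<2-a$ and $\zeta\in(0,1).$ Consider samples of $m$ points in $\mathbb{R}^d$ that are $\gamma$-separated by a $t$-polyhedron. No algorithm with running time $\Psi(c)(dm)^{O(1)}$ finds, with probability at least $2/3$ on every such sample, a consistent polyhedron of size at most $\Psi(a)\,d^{O(1)}m^{1-\zeta}.$
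\end{theorem}
{\bf Proof.} By increasing $a$ and $c$ if necessary, we may assume that they satisfy the conditions of Lemma \ref{lem:parameters}. Take $\mu=b^2.$ Let the sample consist of $P$ and of $m_0=\lceil e^{\theta k/16}\rceil$ independent uniform draws from $N.$ Then $m\le2m_0$ for large $n.$

Suppose that $\Phi$ is far. We use the relative Vapnik--Chervonenkis inequality \cite[Theorem 5.1]{BBL} in the following form: with probability at least $1-1/m_0,$ every open halfspace in $\mathbb{R}^d$ contains at most $2\pi m_0+O(d\log m_0)$ of $m_0$ independent draws, where $\pi$ is its probability. By Theorem \ref{thm:reduction}(b), with probability $1-o(1),$ each halfspace containing $P$ excludes only $n^{O(1)}$ of the draws. Every consistent polyhedron then has size at least $m_0/n^{O(1)}=m_0^{1-o(1)}.$ The size bound in the theorem is at most $m_0^{1-\zeta+o(1)},$ which is smaller.

If $\Phi$ is satisfiable, the algorithm meets its size bound with probability at least $2/3,$ by Theorem \ref{thm:reduction}(a). So we can distinguish the two cases by running it up to its time bound and checking its output. This takes time $\exp(O(n^{1-\xi})),$ contrary to Lemma \ref{lem:gap}. \BlackBox

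{\em Remark.} Two other choices of parameters are of interest. With $\mu=1,$ we have $t\le\gamma^{-1},$ and a far formula still forces size $\exp(n^{\alpha-o(1)}).$ Hence, for the size bound $\Psi(a)(d\log m)^{O(1)},$ Theorem \ref{thm:lower} holds already for $t\le\gamma^{-1}.$ Next, for a fixed $c\in[1,2),$ we can take $a$ small and $r$ large, so that $\log m$ is an arbitrarily small power of $n.$ The proof then also excludes time $m^{O(\gamma^{-c})}$ for size polynomial in $t,$ $\gamma^{-1}$ and $\log m.$ So the power $\gamma^{-2}$ in the algorithm of \cite{GKKN} with $O(t\log m)$ halfspaces is optimal.

\section{PAC polyhedral classification}

\begin{theorem}\label{thm:pac}
Let $a,c\ge0.$ Consider polyhedral learners with running time $\Psi(c)(d/\varepsilon)^{O(1)}$ and size $\Psi(a)(d/\varepsilon)^{O(1)}.$
\begin{itemize}
\item[(a)] If $c\ge1$ and $a+c\ge2,$ then such a learner exists. It works in every Hilbert space, and its size and number of elementary operations do not depend on $d.$
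\item[(b)] Otherwise, under rETH, no such learner exists.
\end{itemize}
\end{theorem}
{\bf Proof.} (a) We may assume that $a\le1$ and $c=2-a.$ Run Algorithm \ref{alg:main} on a sample, stopping it if it exceeds the size bound of Theorem \ref{thm:upper}. We show in the appendix that
\begin{equation}\label{eq:sample}
m=O\left(\varepsilon^{-1}\left(K\log^2(K/\varepsilon)+\log(\delta^{-1})\right)\right),\qquad K=\gamma^{-4}t^{O(\gamma^{-a})},
\end{equation}
examples suffice. Since $a\le2-a,$ Theorem \ref{thm:upper} gives both bounds.

(b) The size does not exceed the running time, so we may replace $a$ by $\min\{a,c\}.$ Then $a<1$ and $a+c<2.$ Increasing $a$ and $c$ if necessary, we apply Lemma \ref{lem:parameters} with $\mu=b^2.$

Consider the distribution that is uniform on $P$ with probability $1/2$ and uniform on $N$ otherwise. Run the learner on it with $\varepsilon=1/(4|P|),$ up to its time bound. By Lemma \ref{lem:parameters}, this time bound is $\exp(O(n^{1-\xi}))$ and the size bound is $\exp(o(\theta k)).$ Accept $\Phi$ if the output meets the size bound, contains $P,$ and excludes a fresh uniform point of $N.$

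If $\Phi$ is satisfiable, then the error is at most $\varepsilon$ with probability at least $2/3.$ Such an output contains all of $P$ and excludes at least a fraction $1-2\varepsilon$ of $N.$ So we accept with probability at least $2/3-o(1).$ If $\Phi$ is far, then Theorem \ref{thm:reduction}(b) and a union bound over the halfspaces show that we accept with probability at most
\[
o(1)+\exp(o(\theta k))\,e^{-\theta k/16}=o(1).
\]
This contradicts Lemma \ref{lem:gap}. \BlackBox

\section{Summary}

Under rETH, we have determined the optimal power of the margin in the running time of polyhedral learning, for every size of the classifier. It decreases linearly from $2,$ for polynomial size, to $1,$ for unrestricted size. The lower bound uses a growing number $t$ of halfspaces and a very small error $\varepsilon,$ on which the learner must depend polynomially. The optimal powers for fixed $t,$ and for fixed $\varepsilon,$ are not settled by our results.

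\section{Appendix}

\subsection{Sample complexity}

We prove (\ref{eq:sample}) by sample compression \cite{LW}. Run Algorithm \ref{alg:main} with confidence parameter $\delta/2.$ Each halfspace it produces is given by a sum of $O(\gamma^{-2})$ vectors $\pm(x,1),$ where $x$ is an example and the sign is its label. When the size bound of Theorem \ref{thm:upper} holds, the output is therefore described by a word of length at most $L=K\log m,$ whose letters are indices of examples and a separator. We reserve two more words for samples in which only one label occurs.

For a fixed word, the polyhedron depends only on the examples named in it. The probability that it has error greater than $\varepsilon$ and is consistent with all other examples is at most $e^{-\varepsilon(m-L)}.$ There are at most $(m+2)^L$ words. For a suitable constant in (\ref{eq:sample}), we have $(m+2)^Le^{-\varepsilon(m-L)}\le\delta/2,$ as required.

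\subsection{Finite precision}

For rational inputs, Algorithm \ref{alg:cut} and the perceptron algorithm use rational arithmetic only. The number of orderings in Algorithm \ref{alg:main} may be replaced by any upper bound within a constant factor. The variables $G_x$ are used only through their order. For $x\ne x',$ the difference $G_x-G_{x'}$ is normal with variance $2-2\inprod{x}{x'}\ge\|x-x'\|^2.$ Its absolute value is thus below $u$ with probability at most $u/\|x-x'\|.$ Hence a precision polynomial in the input length and in $j$ reproduces a Gaussian ordering up to total variation distance $2^{-j}.$ With a suitable $j=O(\lambda^2+\log\kappa^{-1}),$ the probability in Lemma \ref{lem:cap} decreases by a factor of at most two, and it suffices to double the number of orderings.

\end{document}
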